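# Decoupled Sketching for Federated Learning: Tight Privacy and Dimension-Free Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Fed-DSSGM (Anonymous, 2026) privatizes each client update with a secret sketch and then compresses it with a public one. It is claimed to be differentially private with a noise variance that vanishes as the secret sketch grows. We show that this claim is false, and we determine the necessary and sufficient variance up to an absolute constant, under mild conditions on the parameters. The threshold has two terms, accounting for leakage of an update's direction and of its norm. The earlier formula omits the first and overestimates the second. Our result covers both an observer of the aggregates and a server colluding with all other clients.

We then prove a sharper high-probability convergence bound for the same algorithm with AMSGrad, under a pointwise bound on the intrinsic dimension of the Hessian. At the correct noise level, the polynomial dependence on the model dimension cancels. Fed-DSSGM therefore admits a private convergence guarantee that is polylogarithmic in the model dimension for every message length.

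## 1 Introduction

In federated learning (FL) (McMahan et al., 2017), clients train a common model by repeatedly sending updates to a server. These updates are long, and they reveal information about the data behind them. Linear sketching shortens them (Rothchild et al., 2020; Song et al., 2023), while clipping and Gaussian noise provide differential privacy (DP) (Dwork et al., 2006; Abadi et al., 2016).

A recent line of work asks the sketch to contribute to privacy as well. Li et al. (2025) release $Rx+z$, where $R$ is a hidden Gaussian matrix with $b$ rows, and show that noise variance of order $1/\sqrt b$ suffices. Aggregation then requires the clients to share $R$ and conceal it from the server. To avoid this, Fed-DSSGM (Anonymous, 2026) gives each client its own $R$ and transmits $SR^\top(Rx+z)$, where $S$ is public. Theorem 4.2 of that paper asserts that the $1/\sqrt b$ scaling is preserved. Its Theorem 4.4 gives a convergence bound with factors that are polynomial in the model dimension $d$.

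The privacy assertion rests on post-processing. However, multiplication by $R^\top$ reuses the secret randomness of the mechanism, so it is not post-processing. The privacy of the decoupled design has to be analyzed anew.

In this paper, we establish two results for the unmodified algorithm. First, as our main result, we give matching upper and lower bounds on the noise it requires (Section 3.1). They track the model dimension, both sketch dimensions, the cohort size, the sampling rate, the number of rounds, and both privacy parameters. Second, we sharpen its AMSGrad convergence bound (Section 3.2). Together, these results remove the need for messages whose length is a constant fraction of $d$. A length equal to the intrinsic dimension of the Hessian already gives the same guarantee as length $d$.

## 2 Fed-DSSGM and the Lifted Sketch

There are $C$ clients with losses $\mathcal L_c$ on $\mathbb R^d$, and $\mathcal L$ is their average. We write $b=b_{\rm in}$ and $k=b_{\rm out}$ for the sketch dimensions, with $1\le b,k\le d$, and $\sigma>0$ for the noise scale. Round $t=0,\dots,T-1$ proceeds as follows.

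**Client Update.** A uniformly random set $\mathcal C_t$ of $N=qC$ clients is drawn. Each takes $K$ stochastic gradient steps of size $\eta_{\rm local}$ from $\theta_t$ and clips the sum of its gradients to a vector $x_{c,t}$ of norm at most $\tau$. It sends $\eta_{\rm local}S_t\mathcal M_{c,t}(x_{c,t})$, where the $\mathcal M_{c,t}$ are independent copies of

$$\mathcal M(x)=R^\top(Rx+z),\qquad z\sim\mathcal N(0,\sigma^2I_b).$$

The matrices $R\in\mathbb R^{b\times d}$ and $S_t\in\mathbb R^{k\times d}$ have independent $\mathcal N(0,1/b)$ and $\mathcal N(0,1/k)$ entries. All randomness is fresh in each round.

**Server Update.** The server broadcasts the average message.

**Global Step.** The optimizer, with step size $\eta_{\rm global}$, receives $\eta_{\rm local}g_t$, where

$$g_t=S_t^\top S_tw_t,\qquad w_t=\frac1N\sum_{c\in\mathcal C_t}\mathcal M_{c,t}(x_{c,t}).$$

Both of our analyses start from the exact law of $\mathcal M$, which is a form of the classical conditional law of a Wishart column.

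**Lemma 2.1 (Law of the Lifted Sketch).** *Let $\sigma\ge0$ and $s^2=\|x\|^2+b\sigma^2$. For independent $V\sim\chi_b^2/b$ and $\xi\sim\mathcal N(0,I_d)$,*

$$\mathcal M(x)\overset d=Vx+\sqrt{V/b}\,(s^2I-xx^\top)^{1/2}\xi .$$

**Remark 2.2.** The lifted sketch has mean $x$ and covariance $\sigma^2I+(\|x\|^2I+xx^\top)/b$. Enlarging the secret sketch thus makes $x$ easier to estimate. The lemma also lets a client sample $\mathcal M(x)$ exactly in $O(d)$ operations, for any $b$. This eliminates the $O(bd)$ overhead discussed in Remark 5.1 of Anonymous (2026).

## 3 Guarantees for Decoupled Sketching

### 3.1 Privacy Guarantee

Two datasets are neighbors if they differ in the data of one client. A view is $(\epsilon_p,\delta_p)$-private if its laws on any two neighbors satisfy $P(A)\le e^{\epsilon_p}P'(A)+\delta_p$ for every event $A$. No assumption is made on the losses, and all parties follow the protocol.

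Set $\ell=\epsilon_p+\log(8T/\delta_p)$. We consider two views, each with its own parameters $n$ and $M$.

| View | Observed in each round | $n$ | $M$ |
|---|---|---|---|
| Aggregate | $S_t$ and the average message | $N$ | $q^2T$ |
| Server | $S_t$, $\mathcal C_t$, all messages, and the data and randomness of all other clients | $1$ | $qT+\ell$ |

Define

$$\rho=\frac{\epsilon_p^2}{M\ell},\qquad 
\sigma_\star^2=\tau^2\Bigg(\underbrace{\frac{k}{d\,n\rho}}_{\text{direction}}+\underbrace{\frac{\sqrt{\min\{k,nb\}}}{nb\sqrt\rho}}_{\text{norm}}\Bigg),\qquad 
\omega=1+\frac{\ell}{\min\{b,k\}}.$$

**Theorem 3.1 (Tight Noise Threshold).** *There are absolute constants $c_0,c_1,c_2>0$ with the following properties. Fix either view, $\epsilon_p>0$ and $\delta_p\in(0,1)$. For the aggregate view, assume $\epsilon_p\le q\sqrt T$.*

1. *If $\sigma^2\ge c_1\omega^4\sigma_\star^2$, the view is $(\epsilon_p,\delta_p)$-private.*
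2. *Suppose that $k\ge2$, $\delta_p\le\min\{1/T,\epsilon_p^2\}$ and $1+\epsilon_p\le c_0\log(1/\delta_p)$. Suppose also that $T\ge\ell$ for the aggregate view, or $qT\ge\ell$ for the server view. If the view is $(\epsilon_p,\delta_p)$-private, then $\sigma^2\ge c_2\sigma_\star^2$.*

Once both sketches have at least $\ell$ rows, we have $\omega\le2$ and the two bounds match. The proof is in Appendix B.

For comparison, Theorem 4.2 of Anonymous (2026) claims privacy whenever $\epsilon_p\le c_3q\sqrt T$ and

$$\sigma^2\ge \frac{c_4\,q\tau^2\sqrt T\log(2qT/\delta_p)}{\sqrt b\,\epsilon_p}.\tag{1}$$

**Corollary 3.2.** *No constants $c_3,c_4>0$ make (1) sufficient for privacy, even for the aggregate view.*

*Proof.* Fix $N$ and $C$. Take $\epsilon_p=1$ and $\delta_p=1/T$, with $T$ large enough for the hypotheses of both theorems. Let $b=k=\lceil d/100\rceil$ and $d\to\infty$. The right side of (1) tends to zero, while $\sigma_\star^2\ge\tau^2/(100N\rho)$. □

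**Remark 3.3.** For the aggregate view, the norm term is smaller than (1) by a factor of $N\sqrt{b/\min\{k,Nb\}}\ge\sqrt N$, ignoring logarithms. Under strong compression, the direction term is negligible and Theorem 3.1 permits less noise than was claimed. Against the server, which knows who participates, sampling helps only by reducing the number of participations.

**Remark 3.4.** Applying Remark 2.2 to $S_t$ shows that $g_t$ has variance at least $\mathbb E\|w_t\|^2/k\ge d\sigma^2/(kN)$ in every direction. In the range of Theorem 3.1(2), privacy forces this to be at least $c_2\tau^2/(Nn\rho)$, the order of the noise used by the unsketched Gaussian mechanism. No choice of sketch dimensions improves on that order.

### 3.2 Convergence Analysis

We use the AMSGrad step (Reddi et al., 2018) of Anonymous (2026), with stabilizer $\epsilon>0$, $\beta_1\in[0,1)$ and $\beta_2\in[0,1]$. Put $h=\eta_{\rm global}\eta_{\rm local}/\epsilon$ and $a=\eta_{\rm local}/\epsilon$. After the moment estimates are rescaled, the step reads

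$$\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & r_t&=\max\Big\{r_{t-1},\sqrt{\beta_2r_{t-1}^2+(1-\beta_2)g_t^2}\Big\},\\
\theta_{t+1}&=\theta_t-hA_tm_t, & A_t&=\operatorname{diag}(1+ar_t)^{-1}.
\end{aligned}\tag{2}$$

The operations defining $r_t$ are coordinatewise, and $m_{-1}=r_{-1}=0$. Gradient descent is the case $\beta_1=0$, $\beta_2=1$.

**Assumption 3.5.** The loss $\mathcal L$ is twice continuously differentiable, and $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta$. At every point, its Hessian has operator norm at most $L$ and nuclear norm at most $\mathcal IL$, where $\mathcal I\ge1$.

These Hessian bounds follow from Assumptions G.3 and G.4 of the earlier paper. Let $\bar x_t$ be the expectation of $\frac1N\sum_cx_{c,t}$ given the past. Let $\zeta$ be a constant with $\|\bar x_t/K-\nabla\mathcal L(\theta_t)\|\le\zeta$ for all $t$, so that $\zeta$ bounds the bias from clipping and local drift. Define

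$$\nu^2=\frac d{kN}\Big(\sigma^2+\frac{\tau^2}b\Big),\qquad \bar\nu^2=\nu^2+\frac{\tau^2}{N}+\frac{\tau^2}k,\qquad L_k=L\Big(1+\frac{\mathcal I}k\Big),$$

together with $B=\tau+\nu$, $\chi=1+aB$ and $\gamma=hK$. For a failure probability $\delta\in(0,1/2]$, the notation $\tilde O$ hides an absolute constant times a fixed power of $\log(2dNT/\delta)/(1-\beta_1)$.

**Theorem 3.6 (Convergence with AMSGrad).** *There is a factor $\Upsilon=\tilde O(1)$, with $\Upsilon\ge1$, such that the following holds. Under Assumption 3.5, if $\gamma\le1/(\Upsilon\chi L_k)$, then with probability at least $1-\delta$,*

$$\frac1T\sum_{t<T}\|\nabla\mathcal L(\theta_t)\|^2\le\tilde O\Bigg(\chi\bigg[\frac\Delta{\gamma T}+\frac\gamma{K^2}\Big(\frac{L_k\tau^2}N+\mathcal IL\nu^2\Big)+\zeta^2\bigg]+\frac{\chi^2}{K^2}\bigg[\frac{\bar\nu^2}T+a^2(1-\beta_2)B^4\bigg]\Bigg).$$

The proof is in Appendix C.

**Remark 3.7.** Let $G$ bound the gradients, and take $\tau\le KG$. The curvature term in Theorems 4.4 and I.1 of Anonymous (2026) contains the factor $\mathcal IL\tau^2(1+\frac d{bk})$, up to logarithms. Theorem 3.6 replaces it by

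$$\frac{\mathcal IL\tau^2}N\Big(\frac1{\mathcal I}+\frac1k+\frac d{bk}\Big).$$

The bias and adaptivity errors also enter squared rather than linearly. Our step-size condition excludes only steps for which the earlier bound is, up to logarithms, no better than the trivial bound $G^2$.

The earlier proof applies fixed-vector concentration to Hessian eigenvectors and preconditioners that depend on the same sketches. Our proof accounts for this dependence.

The factor $d/k$ in $\nu^2$ cancels the factor $k/d$ in $\sigma_\star^2$. Since Remark 2.2 allows $b=d$ at no extra cost, we obtain the following.

**Corollary 3.8 (Dimension-Free Private Convergence).** *Suppose that Assumption 3.5 holds, that each $\mathcal L_c$ is $L$-smooth, and that the stochastic gradients are unbiased with norm at most $G$. Let $\epsilon_p\le1$, $\tau=KG$, $b=d$ and $\sigma^2=c_1\omega^4\sigma_\star^2$. For the aggregate view, assume $\epsilon_p\le q\sqrt T$ and put $C_{\rm eff}=C$. For the server view, assume $qT\ge1$ and put $C_{\rm eff}=\sqrt C$.*

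*For every $1\le k\le d$, the view is $(\epsilon_p,\delta_p)$-private. With suitable step sizes, with probability at least $1-\delta$,*

$$\frac1T\sum_{t<T}\|\nabla\mathcal L(\theta_t)\|^2\le\tilde O\Bigg(\frac{\Delta L_k+G^2}T+G\sqrt{\frac{\Delta L_k}{NT}}+\frac{G\sqrt{\Delta\mathcal IL}}{C_{\rm eff}\,\epsilon_p}+\frac{G^2}{C_{\rm eff}^2\epsilon_p^2}\Bigg),$$

*where $\tilde O$ also hides powers of $\ell$.*

**Remark 3.9.** The message length enters only through $L_k$, and $L_k\le2L$ once $k\ge\mathcal I$. In contrast, the earlier bound contains $d\sigma^2/k$. At the noise level (1), this grows at least like $\sqrt d/k$ for every $b\le d$.

## 4 Conclusion

We determined how much noise Fed-DSSGM needs. Its secret sketch cannot reduce the effective privacy noise below the order used by the Gaussian mechanism. Correctly calibrated, however, the algorithm tolerates collusion of all other clients and converges with only polylogarithmic dependence on $d$, at every message length.

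Our lower bound concerns this algorithm, and we do not claim that Corollary 3.8 is minimax optimal. We have not optimized constants. As in the earlier analysis, controlling the adaptivity error requires a small ratio $\eta_{\rm local}/\epsilon$. Our refutation does not concern the hidden-sketch release of Li et al. (2025) or the cryptographic protocol of Anonymous (2026).

## A Related Works

**Privacy from Random Projections.** Blocki et al. (2012), Lev et al. (2025) and Li et al. (2025) analyze the release of a sketch whose matrix stays hidden. Closest to Theorem 3.1 is the work of Hu et al. (2026) on the Wishart mechanisms $R^\top Rx$, $R^\top Rx+z$ and $R^\top R(x+z)$. Their guarantees for the first two require aligned neighboring inputs. For the third, they use the Beta law of the energy captured by a random subspace, which also produces our factor $k/d$.

Gupta et al. (2025) show that noiseless zeroth-order estimators reveal whether a gradient vanishes, an extreme form of norm leakage. Wang and Tang (2026) obtain privacy for such estimators when neighboring gradients are close. Chen et al. (2023) show that compression can retain the error order of the Gaussian mechanism. Our contribution is a two-sided threshold for the composition of two sketches, over arbitrary bounded updates.

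**Intrinsic Dimension.** Yue et al. (2023) use Hessian trace bounds to reduce communication, and Chen et al. (2024) study sketched adaptive methods under a bound on intrinsic dimension. The order $\sqrt{\mathcal I}/(C\epsilon_p)$ was obtained by Zhang et al. (2024), in expectation, with a trusted curator, full batches, and one fixed matrix dominating all Hessians. Corollary 3.8 attains that order for Fed-DSSGM with high probability, partial participation and a pointwise Hessian bound.

**Techniques.** Score functions were used to measure leakage by Hannun et al. (2021). Integrating a score bound along a path, reducing composition lower bounds to biased coins, and Brownian interpolation are standard devices. The steps specific to this paper are the two representations of the score in Lemma B.1 and the comparison runs in Appendix C.2.

## B Privacy Analysis

Auxiliary symbols are local to each appendix. We write $\lesssim$ for inequality up to an absolute constant, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

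*Proof of Lemma 2.1.* The case $s=0$ is trivial. Let $G_i$ be the rows of $\sqrt bR$, and let $y_i=\langle G_i,x\rangle+\sqrt b\,z_i\sim\mathcal N(0,s^2)$. Then $\mathcal M(x)=\frac1b\sum_iy_iG_i$. Given $y$, the $G_i$ are independent with laws $\mathcal N(y_ix/s^2,\,I-xx^\top/s^2)$. With $V=\|y\|^2/(bs^2)$, the sum is therefore conditionally Gaussian, with mean $Vx$ and covariance $\frac Vb(s^2I-xx^\top)$. □

For the rest of this appendix, put

$$\kappa=\min\{k,nb\},\qquad r=\frac{\tau^2}{nb\sigma^2},\qquad \mu_1=\frac\tau\sigma\sqrt{\frac k{dn}},\qquad\mu_2=r\sqrt\kappa,\qquad\mu=\mu_1+\mu_2 .$$

Then

$$\sigma_\star^2/\sigma^2=\mu_1^2/\rho+\mu_2/\sqrt\rho.\tag{3}$$

### B.1 The Score of One Round

A family of laws $(P_\lambda)_{\lambda\in[0,1]}$ has *score* $Z=Z_\lambda$ if $\frac d{d\lambda}\mathbb E_\lambda\varphi=\mathbb E_\lambda[\varphi Z]$ for all bounded measurable $\varphi$, in the integrated sense. We use three standard facts:

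- Scores have mean zero.
- Hiding variables replaces the score by a conditional expectation, which cannot increase its $L^p$ norms.
- The score of an adaptive sequence is the sum of the conditional scores of its rounds.

In our setting these follow from Fubini's theorem and the product rule. The $\lambda$-dependent part of each round is a mixture of nondegenerate Gaussians with smooth parameters, whose scores are bounded in $L^2$ below.

**Lemma B.1.** *Let $x,x',x_2,\dots,x_n$ be random vectors of norm at most $\tau$, independent of the sketches and noise. Let $x_1=(1-\lambda)x+\lambda x'$. The pair $(S,\,S\sum_{c\le n}\mathcal M_c(x_c))$ has a score satisfying, for all $p\ge2$,*

$$\|Z\|_p\lesssim\omega_p^2\,\mu\sqrt p,\qquad \omega_p=1+p/\min\{b,k\}.$$

*Proof.* We may condition on the inputs.

**Step 1: Gaussian form.** The matrix $U=(SS^\top)^{-1/2}S$ has orthonormal rows and a uniformly distributed row space. Given $S$, the observation is equivalent to $Y=U\sum_c\mathcal M_c(x_c)$. Write $u_c=Ux_c$. By Lemma 2.1, given $S$ and $V_1,\dots,V_n$, we have $Y\sim\mathcal N(\bar u,\Sigma)$, where

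$$\bar u=\sum_cV_cu_c,\quad\Sigma=vI-H,\quad v=\sigma^2\bar V+\frac1b\sum_cV_c\|x_c\|^2,\quad H=\frac1b\sum_cV_cu_cu_c^\top,\tag{4}$$

and $\bar V=\sum_cV_c$. Since $\operatorname{tr}H\le v-\sigma^2\bar V$, we have $\Sigma\succeq\sigma^2\bar VI$. The variable $\Gamma=b\bar V\sim\chi^2_{nb}$ is independent of the proportions $V_c/\bar V$. Put $\varrho=V_1/\bar V$.

**Step 2: A first score.** Dots denote derivatives in $\lambda$. We have $\|\dot x_1\|\le2\tau$, so both $|\dot v|$ and $\|\dot H\|_F$ are at most $4V_1\tau^2/b$. Set $\vartheta=\dot v/v$ and $\vartheta_0=4rn\varrho$. Then

$$|\vartheta|\le|\dot v|/(\sigma^2\bar V)\le\vartheta_0.$$

We can write $\dot\Sigma=\vartheta\Sigma+(\vartheta H-\dot H)$. Since $\|\vartheta H\|_F\le|\dot v|$, the matrix $F=\Sigma^{-1/2}(\vartheta H-\dot H)\Sigma^{-1/2}$ satisfies $\|F\|_F\le2\vartheta_0$. With the standard Gaussian $\xi=\Sigma^{-1/2}(Y-\bar u)$, the score of $(S,V,Y)$ is

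$$V_1\langle\Sigma^{-1/2}U\dot x_1,\xi\rangle+\tfrac12(\xi^\top F\xi-\operatorname{tr}F)+\tfrac\vartheta2(\|\xi\|^2-k).\tag{5}$$

**Step 3: A second representation.** The last term of (5) is too large when $k>nb$. We claim that it has the same conditional expectation given $(S,Y)$ as

$$\tfrac\vartheta2(\Gamma-nb)-\vartheta\langle\Sigma^{-1/2}\bar u,\xi\rangle.\tag{6}$$

Fix $S$ and the proportions. Then $\vartheta$ is constant, while $\bar u$ and $\Sigma$ are proportional to $\Gamma$. For bounded $\varphi$, let $\Psi(\Gamma)=\mathbb E[\varphi(Y)\mid\Gamma]$. Differentiating the Gaussian density gives

$$\Gamma\Psi'(\Gamma)=\mathbb E\Big[\varphi(Y)\Big(\langle\Sigma^{-1/2}\bar u,\xi\rangle+\tfrac12(\|\xi\|^2-k)\Big)\,\Big|\,\Gamma\Big].$$

Integration by parts against the $\chi^2_{nb}$ density gives $\mathbb E[\Gamma\Psi'(\Gamma)]=\frac12\mathbb E[(\Gamma-nb)\Psi(\Gamma)]$. Comparing the two identities proves the claim.

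By Cauchy–Schwarz, $\|\bar u\|^2\le\bar V\,b\operatorname{tr}H\le\Gamma v$. Hence

$$\vartheta^2\|\Sigma^{-1/2}\bar u\|^2\le\frac{\dot v^2\,\Gamma}{v\,\sigma^2\bar V}\le\vartheta_0^2\,\Gamma.\tag{7}$$

**Step 4: Moments.** The product formulas for moments show that $\|\chi_j^2\|_p\le j+2p$, and that a $\mathrm{Beta}(i/2,(j-i)/2)$ variable has $L^p$ norm at most $(i+2p)/j$. The latter applies to $\varrho$ with $(i,j)=(b,nb)$, and to $\|Ue\|^2$, for a unit vector $e$, with $(i,j)=(k,d)$. In particular, $\|\vartheta_0\|_p\lesssim\omega_pr$.

The first term of (5) is conditionally Gaussian, with standard deviation at most $\varrho\sqrt{\bar V}\|U\dot x_1\|/\sigma$. The three random factors are independent, so its $L^p$ norm is $\lesssim\omega_p^2\mu_1\sqrt p$.

For the remaining terms, use the standard bounds

$$\|\xi^\top F\xi-\operatorname{tr}F\|_p\lesssim p\|F\|_F\quad(F\text{ fixed}),\qquad\|\chi^2_j-j\|_p\lesssim\sqrt{pj}+p.$$

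Keep the last term of (5) if $k\le nb$. Otherwise replace it by (6) and apply (7). In either case, the remaining terms have $L^p$ norm $\lesssim\omega_pr(\sqrt{p\kappa}+p)$. Since $p\le\omega_p\kappa$, this is $\lesssim\omega_p^2\mu_2\sqrt p$. Conditioning on $(S,Y)$ finishes the proof. □

### B.2 Sufficiency

Suppose the datasets differ at client 1. Let $\mathbb P_\lambda$ be the law of the view when, in every round, this client computes clipped updates $x,x'$ from both datasets and uses $(1-\lambda)x+\lambda x'$. The endpoints $\lambda=0,1$ are the two real executions. In both views, the past determines $\theta_t$.

By (3) and Lemma B.1, the one-round scores in that lemma satisfy

$$\|Z\|_p\le\tilde\mu\sqrt p\quad(2\le p\le2\ell),\qquad\tilde\mu=c'\sqrt\rho,$$

where $c'$ can be made as small as we wish by enlarging $c_1$.

Call a variable *$\varsigma$-tame* if it equals $Z'+Z''$, where $\|Z'\|_p\le\varsigma\sqrt p$ for all $p\ge2$ and $\mathbb E|Z''|\le\varsigma e^{-\ell}$. By Markov's inequality, the event $E_1=\{|Z|>e\tilde\mu\sqrt{2\ell}\}$ has probability at most $e^{-2\ell}$. Splitting on $E_1$ and using Cauchy–Schwarz shows that $Z$ is $e\tilde\mu$-tame.

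**Server view.** Condition on all the sets $\mathcal C_t$. By a Chernoff bound, client 1 participates at most $2qT+\ell\le2M$ times, except with probability $e^{-\ell}$. Each participation has an $e\tilde\mu$-tame conditional score, by the case $n=1$. The other rounds have score zero.

**Aggregate view.** We show that each round has an $e^2q\tilde\mu$-tame score. This is immediate if $q=1$. Otherwise, given the past, the round has law $\bar P=qP+(1-q)Q$. Here $P$ is its law when client 1 is sampled, and $Q$ is its law when client 1 is not. Only $P$ depends on $\lambda$.

Replacing client 1 by a uniformly random unsampled client turns $P$ into $Q$. So these two laws are also joined by a path covered by Lemma B.1. Along that path, Hölder's inequality bounds the derivative of an event's probability $y$ by $\tilde\mu\sqrt p\,y^{1-1/p}$ in absolute value. With $p=2\ell$, integration gives

$$P(A)^{1/p}\le Q(A)^{1/p}+\tilde\mu/\sqrt p .$$

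Apply this to $E_2=\{dP>e\,dQ\}$, for which $Q(E_2)\le P(E_2)/e$. Since $1-e^{-1/p}\ge1/(2p)$ and $\rho\ell\le1$, we get $P(E_2)^{1/p}\le2\tilde\mu\sqrt p\le1/e$. Thus $P(E_2)\le e^{-2\ell}$.

If $Z$ is the score of $P$, then the score of $\bar P$ is $\bar Z=q\frac{dP}{d\bar P}Z$. Outside $E_2$ we have $dP/d\bar P\le e$. With $E=E_1\cup E_2$, it follows for every $p\ge2$ that

$$\mathbb E_{\bar P}|\bar Z1_{E^c}|^p\le q^pe^{p-1}\,\mathbb E_P|Z1_{E_1^c}|^p,\qquad\mathbb E_{\bar P}|\bar Z1_E|=q\,\mathbb E_P|Z1_E|\le2q\tilde\mu e^{-\ell}.$$

This proves the claimed tameness.

**Composition.** In both views, the total score is a sum of $m\le T$ martingale differences, each conditionally $\varsigma$-tame, with $\varsigma\sqrt{m\ell}\lesssim c'\epsilon_p$. Conditionally center both parts of each difference.

The first parts sum to a sub-Gaussian variable $W$ with variance proxy $O(m\varsigma^2)$. For small $c'$, we have $\mathbb P_\lambda(W>y)\le e^{-\ell y^2/\epsilon_p^2}$ for $y>0$, and hence $\mathbb E(W-\epsilon_p)_+\le\epsilon_pe^{-\ell}$. The second parts have total $L^1$ norm at most $2m\varsigma e^{-\ell}\le\epsilon_pTe^{-\ell}$. For every event $A$, therefore,

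$$\frac d{d\lambda}\mathbb P_\lambda(A)\le\epsilon_p\big(\mathbb P_\lambda(A)+2Te^{-\ell}\big).$$

Grönwall's inequality gives $\mathbb P_1(A)\le e^{\epsilon_p}\mathbb P_0(A)+\delta_p/4$. The exceptional participation event adds at most $\delta_p/8$. This proves Theorem 3.1(1). □

### B.3 Necessity

Take losses that vanish for all clients but the first. Let the first loss be zero under the null dataset. Under the alternative, let it be linear, with clipped update $\tau e_1$.

**Lemma B.2.** *For $k\ge2$, the two laws of $(S,\,S\sum_{c\le n}\mathcal M_c(x_c))$ have total variation distance $\gtrsim\min\{1,\mu\}$.*

*Proof.* Use (4), and put $u=\tau Ue_1$. Under the null, $Y\sim\mathcal N(0,\sigma^2\bar VI)$ conditionally. Under the alternative, $\bar u=V_1u$ and $v=\sigma^2\bar V(1+rn\varrho)$.

The variables $n\varrho$, $\bar V/n$ and $d\|u\|^2/(k\tau^2)$ are independent, with mean $1$ and second moment at most $3$. By the Paley–Zygmund inequality, each is at least $1/2$ with probability at least $1/12$.

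*Direction test.* The event $\langle u,Y\rangle>0$ has null probability $1/2$. Under the alternative, its probability is at least $\mathbb E\,\Phi(V_1\|u\|/\sqrt v)$, where $\Phi$ is the standard normal distribution function. The argument of $\Phi$ is nonnegative. When all three variables above are at least $1/2$, it is at least $\mu_1/(4\sqrt{1+r})$. The distance is therefore $\gtrsim\min\{1,\mu_1/\sqrt{1+r}\}$.

*Norm test.* Let $Y_\perp$ be the component of $Y$ orthogonal to $u$. Under the null, $\log\|Y_\perp\|^2$ has the law of $X=\log(\sigma^2\bar V)+\log\chi^2_{k-1}$, with independent summands. Under the alternative, it has the law of $X+\log(1+rn\varrho)$, with $\varrho$ independent of $X$.

Since $\operatorname{Var}(\log\chi_j^2)\le6/j$, we have $\operatorname{Var}X\lesssim1/\kappa$. Let $s=\log(1+r/2)$. By Chebyshev's inequality and the pigeonhole principle, some interval $(y-s,y]$ has $X$-probability $\gtrsim\min\{1,s\sqrt\kappa\}$. The shift is always nonnegative, and it is at least $s$ with probability at least $1/12$. Thresholding at $y$ thus gives distance $\gtrsim\min\{1,s\sqrt\kappa\}\gtrsim\min\{1,\mu_2\}$.

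If $r\ge1$, the norm test gives constant distance. Otherwise, the better of the two tests proves the lemma. □

*Proof of Theorem 3.1(2).* Let $\ell_0=\log(1/\delta_p)$. Under the hypotheses, $\ell_0$ is within a constant factor of $\ell$.

For the aggregate view, use all $m=T$ rounds. They are independent, and each has total variation distance $D\gtrsim q\min\{1,\mu\}$. For the server view, use the first $m=\lfloor qT\rfloor$ participations of client 1, each with $D\gtrsim\min\{1,\mu\}$. These participations exist on an observable, data-independent event of probability at least $1/2$. In both cases $m\ge\ell_0$.

The standard binomial lower tail estimate states that, for an absolute constant $c''>0$,

$$\mathbb P\big(\mathrm{Bin}(m,\tfrac12)\ge m/2+y\big)\ge c''e^{-y^2/(c''m)}\qquad(0\le y\le m/2).$$

So for a small absolute constant $c_5$, and $c_0$ small enough, the choice $y=c_5\sqrt{m\ell_0}$ gives probability at least $2\delta_p^{1/4}$. Put $\beta=2\epsilon_p/y$. For small $c_0$, we have $\beta\le1/2$ and $m\beta^2\le2\epsilon_p$.

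Suppose that $D\ge\beta$. Let $A$ be a one-round event whose alternative probability exceeds its null probability $p_0$ by $D$. From each observation, draw a bit with success probability $\frac12+\frac\beta{2D}(1_A-p_0)$. The bits are independent, with mean $1/2$ under the null and $(1+\beta)/2$ under the alternative.

The event that the $m$ bits exist and sum to at least $m/2+y$ has null probability at least $\delta_p^{1/4}$. On this event, their likelihood ratio is at least

$$(1-\beta^2)^{m/2}\Big(\frac{1+\beta}{1-\beta}\Big)^y\ge e^{2\beta y-m\beta^2}\ge e^{2\epsilon_p}.$$

Privacy would then give $\delta_p\ge(e^{2\epsilon_p}-e^{\epsilon_p})\delta_p^{1/4}\ge\epsilon_p\delta_p^{1/4}\ge\delta_p^{3/4}$, a contradiction.

Hence $D<\beta$, which in both views means $\min\{1,\mu\}\lesssim\sqrt\rho$. Since $\sqrt\rho\le\max\{\ell^{-1/2},\epsilon_p/\ell\}$ is small when $c_0$ is small, we conclude that $\mu\lesssim\sqrt\rho$. Equation (3) gives $\sigma_\star^2\lesssim\sigma^2$. □

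## C Optimization Analysis

Write $f=\mathcal L$, $\Lambda=\mathcal IL$ and $a'=a\sqrt{1-\beta_2}$. "With high probability" means outside an event of probability $\delta/10$. Fewer than ten such events are used.

### C.1 Auxiliary Lemmas

Define the linearization error

$$\mathcal E(\theta,y)=|f(\theta)-f(y)-\langle\nabla f(y),\theta-y\rangle|+\|\nabla f(\theta)-\nabla f(y)\|^2/L.$$

**Lemma C.1.** *Let $X=\phi(\xi)\in\mathbb R^d$, where $\xi$ is standard Gaussian and $\phi$ is $\kappa$-Lipschitz. For $p\ge2$, with probability at least $1-2e^{-p}$,*

$$\mathcal E(\theta,\mathbb EX)\lesssim p\Lambda\kappa^2+L\|\theta-X\|^2\qquad\text{for all }\theta.$$

*Proof.* Realize $\xi$ as the endpoint of a Brownian motion $W$ on $[0,1]$. The Clark–Ocone formula gives $X=\mathbb EX+\int_0^1H_s\,dW_s$, where $H_s$ is a conditional expectation of the Jacobian of $\phi$. Thus $\|H_s\|_{\rm op}\le\kappa$. By Itô's formula and $|\operatorname{tr}(\nabla^2f\,H_sH_s^\top)|\le\Lambda\kappa^2$, the function

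$$F(y)=\mathbb Ef(X+y)-f(\mathbb EX+y)$$

satisfies $|F|\le\Lambda\kappa^2/2$ everywhere.

The function $F$ is $2L$-smooth. Comparing its values at distance $s$ on either side of $0$ along $\nabla F(0)$ gives $2s\|\nabla F(0)\|\le\Lambda\kappa^2+2Ls^2$. Optimizing over $s$,

$$\|\mathbb E\nabla f(X)-\nabla f(\mathbb EX)\|\le\kappa\sqrt{2L\Lambda}.$$

Since $\|\nabla^2f\|_F^2\le L\Lambda$, the Gaussian Poincaré inequality gives $\mathbb E\|\nabla f(X)-\mathbb E\nabla f(X)\|^2\le\kappa^2L\Lambda$. So $D=\|\nabla f(X)-\nabla f(\mathbb EX)\|$ has mean at most $3\kappa\sqrt{L\Lambda}$.

We now apply the Gaussian inequality $\|\psi-\mathbb E\psi\|_p\lesssim\sqrt p\,\big\|\|\nabla\psi\|\big\|_p$ (Pisier, 1986) twice. First, $D$ is $L\kappa$-Lipschitz in $\xi$, so $\|D\|_p\lesssim\kappa\sqrt{pL\Lambda}$. Second, the remainder $f(X)-f(\mathbb EX)-\langle\nabla f(\mathbb EX),X-\mathbb EX\rangle$ has mean $F(0)$, and its gradient in $\xi$ has norm at most $\kappa D$. Its $L^p$ norm is therefore $\lesssim p\Lambda\kappa^2$.

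Markov's inequality proves the claim for $\theta=X$. Smoothness gives $\mathcal E(\theta,y)\le3\mathcal E(X,y)+3L\|\theta-X\|^2$, which extends it to all $\theta$. □

**Lemma C.2.** *In each coordinate of (2), $A_t$ is $a'$-Lipschitz and $A_tm_t$ is $2$-Lipschitz in the input sequence $(g_s)_{s\le t}$, with respect to the Euclidean norm.*

*Proof.* For two input sequences, the triangle inequality gives

$$|r_t-r_t'|^2\le|r_{t-1}-r_{t-1}'|^2+(1-\beta_2)|g_t-g_t'|^2.$$

So $r_t$ is $\sqrt{1-\beta_2}$-Lipschitz, which proves the first claim. Next, $m_t$ is $1$-Lipschitz, and $\sqrt{1-\beta_2}\,|m_t|\le\sqrt{1-\beta_2}\max_{s\le t}|g_s|\le r_t$. Almost everywhere, the gradient of $A_tm_t$ therefore has norm at most $1+ar_t/(1+ar_t)^2\le2$. □

Let $\mathcal F_s$ contain all randomness through round $s$, and put $\tau_s=\|\bar x_s\|+\tau/\sqrt N$. Within round $s$, write $X\prec Y$ if the $L^p$ norm of $X$ given $\mathcal F_{s-1}$ is at most $(c_6p)^{c_6}Y$ for all $p\ge2$, for some absolute constant $c_6$. This relation is preserved under sums and products.

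**Lemma C.3.** *The process can be realized so that $g_s=\Xi_su_s+e_s$, where $\Xi_s\in\mathbb R^{d\times2}$ is standard Gaussian and independent of $\mathcal F_{s-1}$, $u_s\in(\nu/\sqrt d)\mathbb Z^2$, and*

$$\|u_s\|\prec\tau_s/\sqrt k+\nu,\qquad\|e_s\|\prec\tau_s+\nu.$$

*Here $u_s$ and $e_s$ may depend on $\Xi_s$. Moreover, $\mathbb E[g_s\mid\mathcal F_{s-1}]=\bar x_s$, and $|\langle y,g_s-\bar x_s\rangle|\prec\bar\nu\|y\|$ for every $\mathcal F_{s-1}$-measurable $y$.*

*Proof.* As in (4), Lemma 2.1 lets us write

$$w_s=\tilde x+\sqrt v\,(I-D)\xi',\qquad\tilde x=\frac1N\sum_cV_cx_{c,s},\qquad v=\frac1{N^2}\sum_cV_c\Big(\sigma^2+\frac{\|x_{c,s}\|^2}b\Big).$$

Here $D=I-(I-H/v)^{1/2}$ with $H\succeq0$ and $\operatorname{tr}H\le v$. Thus $0\preceq D\preceq H/v$ and $\|D\|_F\le1$. Also, $v\prec k\nu^2/d$. Applying Lemma 2.1 to $S_s$, with zero noise, gives

$$g_s=Ww_s+\sqrt{W/k}\,\|w_s\|(I-\Pi)\xi,$$

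where $W\sim\chi^2_k/k$, $\Pi$ projects onto $w_s$, and $\xi,\xi'$ are fresh standard Gaussians.

Reveal the sampled clients and their updates one at a time. The Doob martingale of the average update then has $N$ increments, each of norm at most $4\tau/N$. Burkholder's inequality in Hilbert space, applied to this martingale and to $\frac1N\sum_c(V_c-1)x_{c,s}$, gives $\|\tilde x-\bar x_s\|\prec\tau/\sqrt N$. Hence $\|w_s\|\prec\tau_s+\sqrt k\,\nu$.

Take $\Xi_s=(\xi,\xi')$ and $u_s=(\sqrt{W/k}\|w_s\|,\,W\sqrt v)$. The remainder is

$$e_s=W\tilde x-W\sqrt v\,D\xi'-\sqrt{W/k}\,\|w_s\|\Pi\xi.$$

Both norm bounds follow, because $k\le d$, $\|D\xi'\|\prec1$ and $\|\Pi\xi\|\prec1$. Rounding $u_s$ toward zero onto the lattice changes $e_s$ by at most $\nu\sqrt{2/d}\,\|\Xi_s\|_F\prec\nu$.

Unbiasedness is immediate. For the last claim, write

$$g_s-\bar x_s=(W-1)w_s+(w_s-\bar x_s)+\sqrt{W/k}\,\|w_s\|(I-\Pi)\xi.$$

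Since $|W-1|\prec k^{-1/2}$, the inner products of the first and third terms with a predictable unit vector are $\prec\tau_s/\sqrt k+\nu$. That of the second is $\prec\tau/\sqrt N+\nu$. □

### C.2 Linearizing at a Predictable Point

Set $J=\lceil\log(2dNT)/(1-\beta_1)\rceil$, so that $\beta_1^J\le1/(dNT)$. For $s<0$, let $g_s,u_s,e_s,\bar x_s,m_s,r_s$ be zero, let $\theta_s=\theta_0$, and let the $\Xi_s$ be additional independent Gaussians.

By Markov's inequality, with high probability the two norm bounds of Lemma C.3 hold in all rounds up to a factor $\tilde O(1)$, and all entries of the relevant $\Xi_s$ are $\tilde O(1)$. Call this event $\mathcal G$. On $\mathcal G$, all coordinates of $g_s$ and $\Xi_su_s$ are $\tilde O(B)$. Hence, for a deterministic $\bar\chi=\tilde O(\chi)$,

$$I/\bar\chi\preceq A_s\preceq I,\qquad\beta_1^J\|m_s\|\le\tilde O\big((\nu+\tau/\sqrt N)/T\big).\tag{8}$$

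Since $b\le d$, we have $\tau/\sqrt k\le\sqrt N\nu$. So on $\mathcal G$, every $u_s$ lies in a deterministic set $\mathcal U$ of lattice points with $\log|\mathcal U|=\tilde O(1)$. Below we intersect other events with $\mathcal G$, and never condition on it. Put

$$Q_t=\sum_{t-2J<s\le t}(L_k\tau_s^2+\Lambda\nu^2).$$

**Lemma C.4.** *There are $\mathcal F_{t-J}$-measurable points $y_t$ such that, with high probability, on $\mathcal G$,*

$$\mathcal E(\theta_s,y_t)\le\tilde O(h^2Q_t)\qquad\text{for all }0\le t<T\text{ and }t-J<s\le t+1.$$

*Proof.* Fix $t$ and condition on $\mathcal F_{t-2J}$. For a deterministic sequence $\mathbf u=(\mathbf u_s)_{t-2J<s\le t}$ of lattice points, define a comparison run $\theta^{\mathbf u}$. It agrees with the real run through round $t-2J$, and afterwards feeds $\Xi_s\mathbf u_s$ into (2). By Lemma C.2, each $\theta_s^{\mathbf u}$ is $4hJ\max_j\|\mathbf u_j\|$-Lipschitz in the Gaussians of this window.

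Negating all these Gaussians preserves $A_s^{\mathbf u}$ and negates their contribution to $m_s^{\mathbf u}$. Therefore

$$\mathbb E[\theta^{\mathbf u}_{s+1}-\theta^{\mathbf u}_s]=-h\,\beta_1^{\,s-t+2J}\,\mathbb E[A_s^{\mathbf u}]\,m_{t-2J}.$$

Let $y^{\mathbf u}=\mathbb E\,\theta^{\mathbf u}_{t-J+1}$. For $t-J<s\le t+1$, it follows that

$$\|\mathbb E\theta_s^{\mathbf u}-y^{\mathbf u}\|\le hJ\beta_1^J\|m_{t-2J}\|.$$

Apply Lemma C.1 to $X=\theta_s^{\mathbf u}-\mathbb E\theta_s^{\mathbf u}+y^{\mathbf u}$, whose mean is $y^{\mathbf u}$. A choice $p=\tilde O(1)$ allows a union bound over all $t$, $s$ and $\mathbf u\in\mathcal U^{2J}$.

Now substitute the realized sequence $(u_s)$ for $\mathbf u$, and call the resulting point $y_t$. The point $y^{\mathbf u}$ depends only on $\mathcal F_{t-2J}$ and on the $\mathbf u_s$ with $s\le t-J$. So $y_t$ is $\mathcal F_{t-J}$-measurable. The real and comparison inputs differ by the $e_j$, and Lemma C.2 gives

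$$\|\theta_s-X\|\le4hJ\Big(\sum_{t-2J<j\le t}\|e_j\|^2\Big)^{1/2}+hJ\beta_1^J\|m_{t-2J}\|.$$

On $\mathcal G$, each $\Lambda\|u_j\|^2+L\|e_j\|^2$ in the window is $\tilde O(Q_t)$. Together with (8), this proves the lemma. □

### C.3 Proof of Theorem 3.6

Let $p_t=\nabla f(y_t)$. With sums over $0\le t<T$, define

$$\mathcal S=\sum_t\Big(\|\nabla f(\theta_t)\|^2+\frac{\|\bar x_t\|^2}{K^2}\Big),\qquad\mathcal P=\sum_t\|p_t\|^2,\qquad\mathcal Q=\sum_tQ_t.$$

Apply Lemma C.4 at $s=t$ and $s=t+1$, and telescope. This yields

$$\sum_t\langle p_t,A_tm_t\rangle\le\frac\Delta h+\tilde O(h\mathcal Q),\qquad\mathcal P\le2\mathcal S+\tilde O(h^2L\mathcal Q).\tag{9}$$

With $\pi_j=(1-\beta_1)\beta_1^j$ for $0\le j<J$, we have $m_t=\sum_j\pi_jg_{t-j}+\beta_1^Jm_{t-J}$. The sum of inner products in (9) therefore equals $T_1+T_2+T_3+T_4$, where

$$\begin{aligned}
T_1&=\sum_{t,j}\pi_j\langle A_{t-J}p_t,\bar x_{t-j}\rangle, & T_2&=\sum_{t,j}\pi_j\langle A_{t-J}p_t,g_{t-j}-\bar x_{t-j}\rangle,\\
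T_3&=\sum_t\Big\langle p_t,(A_t-A_{t-J})\sum_j\pi_jg_{t-j}\Big\rangle, & T_4&=\beta_1^J\sum_t\langle p_t,A_tm_{t-J}\rangle.
\end{aligned}$$

Fix the deterministic number $\lambda=(1-\beta_1)K/(8\bar\chi)$.

**Bounding $T_1$.** Terms with $s=t-j<0$ vanish. For $s\ge0$, Lemma C.4 shows that replacing $p_t$ by $\nabla f(\theta_s)$ costs at most $\tilde O(h\sqrt{LQ_t}\,\|\bar x_s\|)\le\tilde O(hQ_t)$. By polarization and (8),

$$\langle A_{t-J}\nabla f(\theta_s),\bar x_s\rangle\ge\frac K{2\bar\chi}\Big(\|\nabla f(\theta_s)\|^2+\frac{\|\bar x_s\|^2}{K^2}\Big)-\frac{K\zeta^2}2.$$

Keeping the positive terms only for $j=0$ gives

$$T_1\ge4\lambda\mathcal S-KT\zeta^2-\tilde O(h\mathcal Q).$$

**Bounding $T_2$.** Fix $j<J$. Since $A_{t-J}p_t$ is $\mathcal F_{t-j-1}$-measurable, the variables $D_t=\langle A_{t-J}p_t,\bar x_{t-j}-g_{t-j}\rangle$ are martingale differences. Let $s_t^2$ be their conditional variances. For each fixed $\alpha>0$,

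$$\mathbb E\exp\Big(\alpha\sum_tD_t-\frac{\alpha^2}2\sum_t(D_t^2+s_t^2)\Big)\le1$$

(Bercu and Touati, 2008). By Lemma C.3, with high probability $D_t^2+s_t^2\le\tilde O(\bar\nu^2)\|p_t\|^2$ for all $t$ and $j$. Markov's inequality and a union bound over $j$ then give $-T_2\le\alpha\,\tilde O(\bar\nu^2)\mathcal P+\tilde O(1/\alpha)$ with high probability. Choosing $\alpha$ so that the first coefficient is $\lambda/3$, we get

$$-T_2\le\lambda\mathcal P/3+\tilde O(\bar\nu^2/\lambda).$$

**Bounding $T_3$.** Condition on $\mathcal F_{t-J}$. Coordinate $i$ of $(A_t-A_{t-J})\sum_j\pi_jg_{t-j}$ is an odd function $\psi_i$ of the last $J$ inputs in that coordinate. Zero inputs leave the preconditioner unchanged, so Lemma C.2 gives

$$|\psi_i(z)-\psi_i(z')|\le a'\|z-z'\|\,(\|z\|+\|z'\|).\tag{10}$$

For fixed $\mathbf u\in\mathcal U^J$, evaluate the $\psi_i$ at the inputs $\Xi_s\mathbf u_s$. The resulting values are independent across $i$ and symmetric. Condition on their magnitudes and apply Hoeffding's inequality. With high probability, for all $t$ and $\mathbf u$,

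$$\Big|\sum_ip_{t,i}\psi_i\Big|\le\tilde O(1)\,\|p_t\|\max_i|\psi_i|.$$

At the realized sequence $(u_s)$, on $\mathcal G$, inequality (10) gives $\max_i|\psi_i|\le\tilde O(a'B^2)$. It also shows that restoring the $e_s$ changes the vector $(\psi_i)_i$ by at most

$$\tilde O(a'B)\Big(\sum_{t-J<s\le t}\|e_s\|^2\Big)^{1/2}\le\tilde O(a'B^2)$$

in Euclidean norm. Consequently,

$$|T_3|\le\tilde O(a'B^2)\sum_t\|p_t\|\le\lambda\mathcal P/3+\tilde O(Ta'^2B^4/\lambda).$$

**Bounding $T_4$.** By (8),

$$|T_4|\le\tilde O(\bar\nu/T)\sum_t\|p_t\|\le\lambda\mathcal P/3+\tilde O(\bar\nu^2/\lambda).$$

**Combining the bounds.** Insert the four estimates into (9), and use $\lambda hL\le\gamma L\le1$. We obtain

$$2\lambda\mathcal S\le\frac\Delta h+KT\zeta^2+\tilde O\Big(h\mathcal Q+\frac{\bar\nu^2+Ta'^2B^4}\lambda\Big).$$

Each round belongs to at most $2J$ windows, so

$$\mathcal Q\le\tilde O\big(L_kK^2\mathcal S+T(L_k\tau^2/N+\Lambda\nu^2)\big).$$

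The coefficient of $\mathcal S$ on the right is thus $\tilde O(\gamma L_kK)$. For a suitable $\Upsilon$, the step-size condition makes it at most $\lambda$. Absorbing this term and dividing by $\lambda T$ proves the theorem. □

### C.4 Proof of Corollary 3.8

Privacy follows from Theorem 3.1(1). With $b=d$, the inequality $2/\sqrt{k\rho}\le1/k+1/\rho$ gives

$$\nu^2\lesssim\frac{\omega^4\tau^2}N\Big(\frac1{n\rho}+\frac1{n\sqrt{k\rho}}+\frac1k\Big)\le\tilde O\bigg(K^2G^2\Big(\frac T{C_{\rm eff}^2\epsilon_p^2}+\frac1{kN}\Big)\bigg).$$

Since $\tau=KG$, clipping is inactive. Local iterates stay within $\eta_{\rm local}KG$ of $\theta_t$, so we may take $\zeta=\eta_{\rm local}LKG$. Choose

$$\eta_{\rm local}\le T^{-1/2}\min\{1/(LK),\ \epsilon\tau/B^2\}.$$

Then $\chi\le2$, and both $\zeta^2$ and $a^2B^4/K^2$ are at most $G^2/T$. Moreover,

$$Q:=\frac{L_k\tau^2/N+\Lambda\nu^2}{K^2}\le\tilde O\Big(\frac{G^2L_k}N+\frac{G^2\Lambda T}{C_{\rm eff}^2\epsilon_p^2}\Big),\qquad\frac{\bar\nu^2}{K^2T}\le\tilde O\Big(\frac{G^2}T+\frac{G^2}{C_{\rm eff}^2\epsilon_p^2}\Big).$$

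Finally, choose $\eta_{\rm global}$ so that $\gamma=\min\{1/(2\Upsilon L_k),\sqrt{\Delta/(TQ)}\}$. Then

$$\frac{\Delta}{\gamma T}+\gamma Q\le\frac{2\Upsilon\Delta L_k}{T}+2\sqrt{\frac{\Delta Q}{T}},$$

and Theorem 3.6 gives the stated bound. □
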